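\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{proposition}{{\sc Proposition}}
\newtheorem{theorem}{{\sc Theorem}}
\def\E{{\mathrm{E}}}
\def\eproof{\hbox{\hskip3pt\vrule width4pt height8pt depth1.5pt}}

\begin{document}

\title{Who Chooses the Norm? The Friendship Paradox and Long-Run Conventions in Well-Mixed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People who infer a norm from their friends over-sample the popular, which suggests that a person's influence on the norm is proportional to her number of friends. I show that long-run influence can instead be all or nothing. Equally conformist agents with personal tastes choose between two conventions, with small logit errors. They live in a large well-mixed network, such as a random network of high average degree, in which relative degrees have an atomless limiting distribution. The convention that prevails is the one favored in total by the agents who are more popular than most of their friends, each of whom counts equally. If that group is not tied and tastes are slight enough, the tastes of everyone else, always a majority, have no effect on which convention prevails. This holds however small the variation in degrees, and partial corrections of perceptions never give a say to the less popular half. Without the friendship paradox, everyone's taste counts equally. The results follow from an optimal-transport criterion for long-run selection, which is exact for binary games of complements that have continuously distributed thresholds and a single tipping point.

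\smallskip
\textsc{JEL Classification Codes:} C73, D85, D91, Z13

\textsc{Keywords:} Friendship Paradox, Social Norms, Conventions, Social Networks, Equilibrium Selection, Logit Dynamics, Social Norm Marketing
\end{abstract}

\section{Introduction}

Many norms sustain themselves. If most students are thought to drink, then drinking is the way to fit in, and if most are thought to abstain, then abstaining is. Either convention can last, and people disagree about which is better. Whose preferences determine the one that a society lives under?

The answer should depend on who is seen. Popular people appear in more circles of friends than others do, which is the source of Feld's (1991) friendship paradox. Jackson (2019) shows that this inflates perceived norms and actual behavior in games with complementarities. Charness et al.\ (2026) find in the laboratory that people respond to their friends' average behavior even when they are paid for responding to the population's.

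A natural guess is that each person's preferences then count in proportion to her degree. That is how tastes are aggregated in Jackson's linear-quadratic game. It is also how initial opinions are aggregated under repeated averaging and under imitation.\footnote{See Golub and Jackson (2010) for averaging, and Sood and Redner (2005) for imitation.}

I show that the guess is wrong for the long-run choice between two conventions. In a large well-mixed network of conformists who have slight tastes and make small logit errors, there is a cutoff in popularity. Those above it have equal weights, and those below it have none. The friendship paradox locates the cutoff.

\subsection{Who Escapes the Friendship Paradox}

Say that a person {\sl escapes} the friendship paradox if she is more popular than most of her friends.\footnote{This is the median, or `strong,' form of the paradox studied by Kooti, Hodas, and Lerman (2014).} When friends are met in proportion to their degrees, those who escape are the most popular people who together hold half of all the links. They are a minority, and can be a small one. With a Pareto degree distribution of tail index 2 they are a quarter of the population, and with index 1.25 they are about three percent.

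To see why this group matters, consider how a convention is overturned. Some people have to break with it while doing so is still costly. Under logit errors, the likeliest way for that to happen is the one that minimizes their total loss. A popular person loses no more by deviating than anyone else does, but more people see her do it. So the likeliest revolt starts with the most popular and runs down the ranking.

When it reaches a given person, the friends who have already switched are those more popular than she is. If they are a minority of her friends, then she switches at a loss, and her taste affects how likely she is to do so. If they are a clear majority, then she is glad to switch whatever her slight taste may be. The same people lead the revolt in both directions. Thus it is their tastes that make one convention more durable than the other.

\subsection{An Example of an Unpopular Norm}\label{example}

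As in an example of Jackson (2019), let people choose between solid and plaid. Someone who sees a share $z$ of her friends in plaid gains $1-2z+0.1$ from choosing solid over plaid if she likes solid, and $1-2z-0.1$ if she likes plaid. The network is large and well mixed. One tenth of the people have nine times as many friends as the others, and so hold half of the links. Seventy percent of this popular group like solid. Everyone else likes plaid.

Plaid is thus preferred by 93 percent of the people, who hold 65 percent of the links, and all tastes are equally intense. If people start with their favorite styles, then even those who like solid typically see enough plaid to switch to it.

Nonetheless, with small logit errors, this society spends almost all of its time with almost everyone in solid. The appendix verifies this.

\subsection{The Contribution of This Paper}

Jackson (2019) compares equilibria with and without the paradox. Where there are several, he compares the greatest ones, or follows best responses from a given starting point.\footnote{The latter is also the perspective of work on the majority illusion (Lerman, Yan, and Wu, 2016). Kearns et al.\ (2009) find experimentally that a well-connected minority gets its way in coordination problems.} I ask which equilibrium lasts, whatever the starting point. Theorem \ref{main} gives the answer described above. Theorem \ref{general} gives a selection criterion for tastes of any strength, and Theorem \ref{weights} gives the weights for other error distributions and for unequal desires to conform.

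The approach is that of stochastic evolution (Kandori, Mailath, and Rob, 1993; Young, 1993). In exact potential games, logit dynamics have an explicit stationary distribution (Blume, 1993), and transition times are governed by optimal orderings of the agents (Montanari and Saberi, 2010). When friends differ in degree and respond to averages, the game has only a weighted potential and the dynamics are not reversible. Al\'os-Ferrer and Netzer (2010) show that a weighted potential need not predict the outcome. What is new here is the rule that takes its place.\footnote{For the role of the network when preferences are common, see Jackson and Watts (2002) and P\c{e}ski (2010). Neary (2012) studies conflicting tastes under uniform interaction, and P\c{e}ski (2021) studies static equilibria with random tastes on networks. Hindes and Schwartz (2017) use mean-field and asymptotic approximations to study likely switching paths in networks with unequal degrees.}

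Comparing the cost of leaving a convention with the cost of reaching it is Ellison's (2000) idea. Sandholm and Staudigl (2016) and Hwang and Rey-Bellet (2021) compute such costs for large homogeneous populations, after letting the noise vanish. Here the costs solve a transport problem over types of agents. A Lyapunov argument lets the noise stay at a small fixed level, and the average degree at a large fixed level, as the population grows.

\section{A Model of Conventions and the Friendship Paradox}

\subsection{Agents and Networks}

Each agent in $N=\{1,\ldots,n\}$ chooses solid or plaid. A state is the set $S\subset N$ of those in plaid. Agent $i$ perceives the share in plaid to be $m_i(S)\in[0,1]$, which is nondecreasing in $S$. She has a {\sl popularity} $w_i\geq0$, and popularities average to one.

The leading case is an undirected network $g$ with degrees $d_i$ and average degree $\bar d$. There, $m_i(S)=\sum_{j\in S}g_{ij}/d_i$ and $w_i=d_i/\bar d$.\footnote{An isolated agent can be given any nondecreasing $m_i$. The formulation also admits directed networks, with $w_i$ measuring the attention that $i$ receives.} An agent may care about her friends as such, or may mistake them for the population. Her behavior is the same in both cases.

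Let
\[
\pi(S)=\frac1n\sum_{i\in S}w_i
\qquad\text{and}\qquad
\lambda=\max_{S\subset N}\ \frac1n\sum_{i}\left|m_i(S)-\pi(S)\right| .
\]
So $\pi(S)$ is the share of links held by $S$. The society is {\sl well mixed} when $\lambda$ is small. The case $\lambda=0$ corresponds to the degree-weighted expectations in Jackson's (2019) linear-quadratic model. Realized random networks in the model of Chung and Lu (2002) are also well mixed when the average degree is high.

\begin{lemma}\label{random}
[Random Networks Are Well Mixed] \ Let $\xi_1,\ldots,\xi_n\geq0$ average to one, and let $D>500$ satisfy $D\max_i\xi_i^2\leq n$. Link each pair $ij$ independently with probability $D\xi_i\xi_j/n$. With probability at least $1-2e^{-3n}$,
\[
\frac1n\sum_i|w_i-\xi_i|\leq\frac{44}{\sqrt D}
\qquad\text{and}\qquad
\lambda\leq\frac{\#\{i:\xi_i<\zeta\}}{n}+\frac{88}{\zeta\sqrt D}\quad\text{for all }\zeta\in(0,1].
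\]
\end{lemma}

All proofs appear in the appendix.

\subsection{Revisions and the Long Run}\label{dynamics}

Agent $i$ has a payoff type $y_i$ in a compact metric space. Her gain from choosing solid over plaid is $u(y_i,m_i(S))$. The function $u$ is continuous and strictly decreasing in its second argument, with $u(y,0)>0>u(y,1)$. Thus actions are complements, and each unanimous choice is a strict equilibrium.

Agents revise at independent Poisson times of rate one. A reviser chooses an action that is worse than the alternative by $x\in\mathbb R$ with probability $f_\beta(x)\in(0,1)$. The function $f_\beta$ is nonincreasing, and $f_\beta(x)+f_\beta(-x)=1$. As the precision $\beta$ grows,
\begin{equation}\label{cost}
-\beta^{-1}\log f_\beta(x)\to c(x)\quad\text{uniformly on bounded sets,}
\end{equation}
where $c$ is continuous and $c(x)>0$ exactly when $x>0$. Write $x_+=\max(x,0)$. Logit errors have $f_\beta(x)=1/(1+e^{\beta x})$ and $c(x)=x_+$. Suitably scaled probit errors have $c(x)=x_+^2$.

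The process has a unique stationary distribution $\nu$, which gives the long-run fraction of time spent in each state. Let $T$ be the time that it takes to go from all solid to all plaid.

Fix a distribution of types $(w,y)$ with $w>0$ and $\E[w]=1$. A sequence of societies is {\sl admissible} if the empirical distribution of $(w_i,y_i)$ converges weakly to this one, and
\[
n\to\infty,\qquad \beta\to\infty,\qquad \lambda\to0,
\]
at any relative rates. Solid is the {\sl long-run norm} if for each $\delta>0$ there is $k>0$ such that, along every admissible sequence, eventually
\begin{equation}\label{longrun}
\nu\left(|S|\geq\delta n\right)\leq e^{-k\beta n}.
\end{equation}
The definition for plaid is symmetric.

Since the rates are unrestricted, (\ref{longrun}) holds as soon as $n$ and $\beta$ exceed fixed bounds, while $\lambda$ and the distance to the limiting distribution fall below fixed bounds. Otherwise the exceptions would form an admissible sequence. By Lemma \ref{random}, the results therefore cover arbitrarily large random networks with a fixed, sufficiently high, average degree and precision.

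\subsection{The Friendship Paradox}

Write $\E[X;A]$ for $\E[X\mathbf 1_A]$. Suppose that $w$ is atomless, and choose $w^*$ with
\[
\E[w;\,w>w^*]=\tfrac12 .
\]

\begin{lemma}\label{escape}
[Escaping the Paradox] \ Consider an admissible sequence of networks with $w$ atomless. For all but a vanishing fraction of agents, $w_i>w^*$ if and only if $i$ is more popular than most of her friends.
\end{lemma}

Let $\Lambda(s)$ be the share of total popularity held by the most popular fraction $s$ of the population. As $w$ is not constant, $\Lambda(s)>s$ on $(0,1)$. The fraction $s^*$ who escape the paradox solves $\Lambda(s^*)=1/2$, and so $s^*<1/2$. For a Pareto distribution with tail index $\alpha>1$, $\Lambda(s)=s^{1-1/\alpha}$ and $s^*=2^{-\alpha/(\alpha-1)}$.

\section{A Conformity Game}\label{conformity}

Throughout this section errors are logit, an agent's payoff type is her taste for solid $\theta\in[-1,1]$, and
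\[
u(\theta,z)=1-2z+\varepsilon\theta .
\]
The parameter $\varepsilon\in(0,1)$ measures the strength of tastes relative to conformity. Tastes and popularity may be related in any way.

\subsection{Conventions Without the Paradox}

The friendship paradox is absent exactly when every two friends have the same degree (Jackson, 2019, Lemma 1). This includes the complete network, in which perceptions are correct. The benchmark is an instance of Blume's (1993) formula.

\begin{lemma}\label{benchmark}
[Everyone Counts] \ In a network with no isolated agents in which every two friends have the same degree,
\[
\frac{\nu(\text{all solid})}{\nu(\text{all plaid})}=\exp\Big(\beta\varepsilon\sum_{i\in N}\theta_i\Big).
\]
\end{lemma}

Such a society ranks the two conventions as a utilitarian would.

\subsection{Conventions With the Paradox}

The main result is that the sum over everyone is replaced by the sum over those who escape the paradox.

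\begin{theorem}\label{main}
[Who Chooses the Norm] \ Fix an atomless distribution of popularity and a margin $\mu>0$. There is $\varepsilon_0>0$ such that the following holds in the conformity game, for every $\varepsilon\in(0,\varepsilon_0)$ and every distribution of tastes given popularity. Let
\[
V=\E[\theta;\,w>w^*].
\]
If $V\geq\mu$, then solid is the long-run norm. If $V\leq-\mu$, then plaid is the long-run norm.
\end{theorem}

The bound $\varepsilon_0$ depends only on $\mu$ and the distribution of popularity. So, if $V\geq\mu$ and $\varepsilon<\varepsilon_0$, solid prevails even when everyone below the cutoff has the strongest possible taste for plaid. Those agents are a majority and hold half of the links.

Above the cutoff, additional popularity brings no additional weight. The most popular agent moves first and suffers the largest loss from nonconformity. However, that loss is the same in both directions and cancels from the comparison. Her taste enters once, as does that of the last costly mover.

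\subsection{Popularity That Depends on Tastes}

Jackson (2019) shows that when degrees are chosen, those who most enjoy a social activity interact the most. Let solid be that activity, and take such a relationship as given.

\begin{proposition}\label{tastes}
[Unpopular Norms] \ Let $\theta$ be atomless and let $w$ be any strictly increasing function of $\theta$. If the mean taste in the upper half of the taste distribution is positive, then solid is the long-run norm for all small enough $\varepsilon$.
\end{proposition}

For instance, let $\theta$ be uniform on $[-1,1/2]$. Two thirds of the population prefer plaid, and yet solid prevails. This is so even if the most popular agent has only one percent more friends than the least popular, although the required bound on $\varepsilon$ depends on that gap.

In the linear-quadratic game, the distortion from the paradox vanishes with the variance of degrees. Here an arbitrarily small variance is enough to remove half of the population from the decision, once tastes are sufficiently slight.

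\subsection{Durability and the Correction of Perceptions}

The distribution of popularity also determines how long a convention lasts.

\begin{proposition}\label{duration}
[Durability] \ Let $w$ be atomless. Along any admissible sequence, every limit point of $(\beta n)^{-1}\log\E[T]$ is within $3\varepsilon$ of
\[
B=\int_0^1\left(1-2\Lambda(s)\right)_+ds .
\]
Moreover, $B<1/4$, and $B$ weakly decreases under a mean-preserving spread of popularity.
\end{proposition}

Equal popularity would give $B=1/4$. Pareto distributions with indices 2 and 1.25 give $1/12$ and $1/192$. As $B$ is an exponent, unequal popularity greatly shortens the lives of conventions.

Now consider a campaign that continually publicizes actual behavior. Agents put weight $\rho$ on it, and so perceive the share
\[
(1-\rho)\,m_i(S)+\rho\,\frac{|S\setminus\{i\}|}{n-1}.
\]

\begin{proposition}\label{campaign}
[Partial Corrections] \ Let $w$ be atomless and $\rho\in[0,1)$. Theorem \ref{main} and Propositions \ref{tastes} and \ref{duration} hold with $w$ replaced by $(1-\rho)w+\rho$. The deciding group is the most popular fraction $s_\rho$, where
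\[
(1-\rho)\Lambda(s_\rho)+\rho s_\rho=\tfrac12 .
\]
Both $s_\rho$ and the exponent $B$ strictly increase in $\rho$, and $s_\rho<1/2$.
\end{proposition}

A full correction, $\rho=1$, restores Lemma \ref{benchmark}. Anything less compresses differences in popularity but preserves their order, and the order determines who leads. So, for any given partial correction and slight enough tastes, the less popular half still has no say.

\section{General Binary Games with Complementarities}\label{generalsection}

Let us return to the general payoffs and errors of Section \ref{dynamics}, with tastes of any strength.

\subsection{A Selection Criterion}

A {\sl schedule} is a joint distribution of $(w,y,Z)$, with the given distribution of $(w,y)$ and with $Z\in[0,1]$, such that
\[
\E[w;\,Z\leq z]=z\quad\text{for all }z\in[0,1].
\]
It describes an order in which agents switch, where $Z$ is the share of links that have switched before an agent's turn. Minimizing over schedules, define
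\begin{gather*}
C^{plaid}=\min\E\left[c(u(y,Z))\right],\qquad
C^{solid}=\min\E\left[c(-u(y,1-Z))\right],\\
R(z)=\min\E\left[c(u(y,Z));\,Z<z\right].
\end{gather*}
These are the per capita costs of installing plaid, of installing solid, and of moving a share $z$ of the links from solid to plaid. Each is an optimal transport problem between the popularity-weighted distribution of types and the uniform distribution on $[0,1]$.

Let the threshold $\tau(y)$ solve $u(y,\tau)=0$, and let $H(z)=\E[w;\,\tau\leq z]$. This is the share of links for which plaid is a best response to a perceived share $z$.

\begin{theorem}\label{general}
[Long-Run Selection] \ Let $q\in(0,1)$. Suppose that $H$ is continuous on $[0,q)$ and that $H(z)<z$ on $(0,q)$.
\begin{enumerate}
\item[(i)] Along any admissible sequence, every limit point of $(\beta n)^{-1}\log\E[T]$ lies in $[R(q),C^{plaid}]$.
\item[(ii)] If $C^{solid}<R(q)$, then solid is the long-run norm.
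\item[(iii)] Suppose also that $H$ is continuous on $[0,1]$ and that $H(z)>z$ on $(q,1)$, so that $q$ is the only tipping point. Then $R(q)=C^{plaid}$. The long-run norm is solid if $C^{solid}<C^{plaid}$, and is plaid if $C^{plaid}<C^{solid}$.
\end{enumerate}
\end{theorem}

The difficulty in the proof is that there is no formula for $\nu$, and that at a fixed level of noise agents are deviating and returning all the time. The proof assigns to each state the probability of the likeliest sequence of switches that covers it. A negative power of that probability, slightly adjusted, drifts downward at the states that lie between all solid and the tipping point. This function does the job of the missing potential.

\subsection{Other Stakes and Other Errors}

Suppose now that agents differ in how much they care about conforming. A payoff type is $y=(a,\theta)\in[1,\bar a]\times[-1,1]$, and
\[
u(y,z)=a(1-2z)+\varepsilon\theta,\qquad c(x)=x_+^\gamma,\qquad \gamma\geq1 .
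\]
The index $\kappa=a^\gamma/w$ is an agent's reluctance to deviate per unit of popularity. Let $r$ be the share of total popularity held by those with a lower index than hers. Define
\[
\phi(a,z)=\begin{cases}\gamma\left(a(1-2z)\right)^{\gamma-1}&\text{if }z<1/2,\\ 0&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{weights}
[General Weights] \ Fix $\gamma\geq1$, a distribution of $(w,a)$ under which $\kappa$ is atomless, and $\mu>0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and every distribution of tastes given $(w,a)$, the conclusion of Theorem \ref{main} holds with
\[
V=\E\left[\theta\,\phi(a,r)\right].
\]
\end{theorem}

In every such game, agents holding half of the links have zero weight. With equal stakes they are the same agents for every $\gamma$. Probit errors only change the weights within the deciding group, making them proportional to $1-2r$. With logit errors, Theorem \ref{main} is unchanged if stakes are a function of popularity with $a/w$ strictly decreasing.

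The conditions matter. If logit stakes are exactly proportional to degree, as when payoffs are summed over friendships, then $\kappa$ is constant. On an undirected network the game then has an exact potential, and all tastes count equally. If $a/w$ strictly increases in $w$, then the theorem says that the least popular decide. Errors that do not depend on payoffs are not covered, as $c$ is then discontinuous.

\section{Concluding Remarks}

\subsection{Summary}

Friends are sampled in proportion to their degrees, but preferences over conventions need not be aggregated in that way. In a well-mixed society of equally conformist agents with slight tastes, small logit errors, and continuously varying popularity, the long-run norm is chosen by those who escape the friendship paradox. A norm can therefore prevail although it is opposed by most people and by most of the links.

\subsection{Open Questions and Policy Implications}

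The theory predicts that changes of convention are led in order of popularity. It also predicts that small rewards for an action affect its durability when they are paid above the cutoff, and have no first-order effect when paid below it. Transition times are exponential in the population, so these predictions are most relevant for groups of modest size.

For social norm marketing, Proposition \ref{campaign} gives a reason for caution. Publicizing actual behavior enlarges the deciding group. It also dilutes the visibility of those who would lead a change, and so prolongs whichever convention is in place, including a harmful one.

I have not treated networks with substantial homophily or degree correlations, where $\lambda$ is not small and groups can sustain different conventions. Whose tastes count in such networks remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
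\item Al\'os-Ferrer, C., and N. Netzer (2010): ``The Logit-Response Dynamics,'' {\sl Games and Economic Behavior}, 68, 413--427.
\item Blume, L. (1993): ``The Statistical Mechanics of Strategic Interaction,'' {\sl Games and Economic Behavior}, 5, 387--424.
\item Charness, G., F. Feri, M. O. Jackson, M. A. Mel\'endez-Jim\'enez, and M. Sutter (2026): ``The Friendship Paradox: Causal Evidence of Its Behavioral Consequences,'' arXiv:2608.07819.
\item Chung, F., and L. Lu (2002): ``Connected Components in Random Graphs with Given Expected Degree Sequences,'' {\sl Annals of Combinatorics}, 6, 125--145.
\item Ellison, G. (2000): ``Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution,'' {\sl Review of Economic Studies}, 67, 17--45.
\item Feld, S. (1991): ``Why Your Friends Have More Friends Than You Do,'' {\sl American Journal of Sociology}, 96, 1464--1477.
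\item Golub, B., and M. O. Jackson (2010): ``Na\"ive Learning in Social Networks and the Wisdom of Crowds,'' {\sl American Economic Journal: Microeconomics}, 2, 112--149.
\item Hindes, J., and I. Schwartz (2017): ``Large Order Fluctuations, Switching, and Control in Complex Networks,'' {\sl Scientific Reports}, 7, 10663.
\item Hwang, S.-H., and L. Rey-Bellet (2021): ``Positive Feedback in Coordination Games: Stochastic Evolutionary Dynamics and the Logit Choice Rule,'' {\sl Games and Economic Behavior}, 126, 355--373.
\item Jackson, M. O. (2019): ``The Friendship Paradox and Systematic Biases in Perceptions and Social Norms,'' {\sl Journal of Political Economy}, 127, 777--818.
\item Jackson, M. O., and A. Watts (2002): ``On the Formation of Interaction Networks in Social Coordination Games,'' {\sl Games and Economic Behavior}, 41, 265--291.
\item Kandori, M., G. Mailath, and R. Rob (1993): ``Learning, Mutation, and Long Run Equilibria in Games,'' {\sl Econometrica}, 61, 29--56.
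\item Kearns, M., S. Judd, J. Tan, and J. Wortman (2009): ``Behavioral Experiments on Biased Voting in Networks,'' {\sl PNAS}, 106, 1347--1352.
\item Kooti, F., N. Hodas, and K. Lerman (2014): ``Network Weirdness: Exploring the Origins of Network Paradoxes,'' {\sl Proceedings of ICWSM}.
\item Lerman, K., X. Yan, and X.-Z. Wu (2016): ``The `Majority Illusion' in Social Networks,'' {\sl PLoS ONE}, 11, e0147617.
\item Montanari, A., and A. Saberi (2010): ``The Spread of Innovations in Social Networks,'' {\sl PNAS}, 107, 20196--20201.
\item Neary, P. (2012): ``Competing Conventions,'' {\sl Games and Economic Behavior}, 76, 301--328.
\item P\c{e}ski, M. (2010): ``Generalized Risk-Dominance and Asymmetric Dynamics,'' {\sl Journal of Economic Theory}, 145, 216--248.
\item P\c{e}ski, M. (2021): ``Fuzzy Conventions,'' arXiv:2108.13474.
\item Sandholm, W., and M. Staudigl (2016): ``Large Deviations and Stochastic Stability in the Small Noise Double Limit,'' {\sl Theoretical Economics}, 11, 279--355.
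\item Sood, V., and S. Redner (2005): ``Voter Model on Heterogeneous Graphs,'' {\sl Physical Review Letters}, 94, 178701.
\item Young, H. P. (1993): ``The Evolution of Conventions,'' {\sl Econometrica}, 61, 57--84.
\end{list}}

\section*{Appendix}

Three observations are used repeatedly.

First, along an admissible sequence the popularities are uniformly integrable, since they are nonnegative, converge in distribution, and have the same mean as their limit. So $\max_iw_i/n\to0$, and the $w$-weighted empirical distributions converge as well. Also, given $\delta\in(0,1)$, choose $\zeta\in(0,1)$ with $\Pr(w\leq\zeta)<\delta/2$ and set $\delta'=\zeta\delta/2$. Then eventually
\begin{equation}\label{size}
|S|\geq\delta n\quad\Longrightarrow\quad\pi(S)\geq\delta' .
\end{equation}

Second, for every schedule, interval $I$, and $\zeta>0$,
\begin{equation}\label{interval}
\Pr(Z\in I)\leq\Pr(w<\zeta)+|I|/\zeta .
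\end{equation}
Thus $Z$ is atomless, and short intervals have uniformly small probability. The schedules form a nonempty weakly compact set, as the distribution of $(w,y)$ is fixed and $w$ is integrable. It follows that the minima in Section \ref{generalsection} are attained and that $R$ is continuous. Moreover, $R(z)>0$ for $z>0$, since $c(u(y,Z))>0$ whenever $Z<\min_y\tau(y)$.

Third, exchanging the names of the actions replaces $m_i(S)$ by $1-m_i(N\setminus S)$ and $u(y,z)$ by $-u(y,1-z)$. This preserves the assumptions of Section \ref{dynamics} and the value of $\lambda$. So each statement about solid has a mirror image for plaid.

\medskip
\noindent{\bf Proof of Lemma \ref{random}:}
Let $g(A,S)=\sum_{i\in A,j\in S}g_{ij}$ and $\xi(S)=\sum_{i\in S}\xi_i$. The variable $g(A,S)$ is a sum of independent terms in $[0,2]$, with variance at most $2Dn$. Its mean is within $n$ of $D\xi(A)\xi(S)/n$. By Bernstein's inequality, it deviates from its mean by more than $x=10n\sqrt D$ with probability at most
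\[
2\exp\left(-\frac{x^2}{4Dn+4x/3}\right)\leq2e^{-5n}.
\]
So, with probability at least $1-2e^{-3n}$, none of the $4^n$ pairs $(A,S)$ has such a deviation. Splitting the agents according to the sign of the summand gives, for every $S$,
\[
\sum_i\left|d_im_i(S)-D\xi_i\,\xi(S)/n\right|\leq22n\sqrt D .
\]
The case $S=N$ gives $\sum_i|d_i-D\xi_i|\leq22n\sqrt D$. Hence $|\bar d/D-1|\leq22/\sqrt D<1$, and the first claim follows from the triangle inequality. The two sums also imply
\[
\frac1n\sum_i\xi_i\left|m_i(S)-\xi(S)/n\right|\leq\frac{44}{\sqrt D}.
\]
Apply this to the agents with $\xi_i\geq\zeta$, and use $|\xi(S)/n-\pi(S)|\leq44/\sqrt D$, to obtain the second claim.\eproof

\medskip
\noindent{\bf Proof of Lemma \ref{escape}:}
Let $r(x)=\E[w;w>x]$. This function is continuous and nonincreasing, and $r(w)$ is uniform under the $w$-weighted distribution. Fix a small $\zeta>0$, and let
\[
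A_-=\{j:r(w_j)\leq\tfrac12-\zeta\},\qquad A_+=\{j:r(w_j)\leq\tfrac12+\zeta\}.
\]
Then $\pi(A_\pm)\to\frac12\pm\zeta$. Since $\lambda\to0$, all but $o(n)$ agents have $m_i(A_-)<\frac12<m_i(A_+)$.

If $i\in A_-$, then $w_i>w^*$ and everyone at least as popular as $i$ is in $A_-$. If $i\notin A_+$, then $w_i<w^*$ and everyone in $A_+$ is more popular than $i$. So the equivalence holds for all but $o(n)$ agents outside $A_+\setminus A_-$. The limiting population share of that set vanishes with $\zeta$.\eproof

\medskip
\noindent{\bf Proof of Lemma \ref{benchmark}:}
Let
\[
\Psi(S)=-\sum_{i\in S,\,j\notin S}g_{ij}/d_i-\varepsilon\sum_{i\in S}\theta_i .
\]
As friends have equal degrees, $\Psi(S\cup\{i\})-\Psi(S)=-u(\theta_i,m_i(S))$ for $i\notin S$. The ratio of the rate at which $i$ joins $S$ to the rate at which she leaves again is $e^{-\beta u(\theta_i,m_i(S))}$. So $\nu\propto e^{\beta\Psi}$ satisfies detailed balance. Comparing $S=\emptyset$ with $S=N$ gives the result.\eproof

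\medskip
Theorem \ref{main} is a special case of Theorem \ref{weights}, which rests on Theorem \ref{general}. I prove them in the order in which they are needed.

\medskip
\noindent{\bf Proof of Theorem \ref{general}:}
Fix an admissible sequence. Let $p_i(S)=f_\beta(u(y_i,m_i(S)))$ be the probability that $i$ chooses plaid when she revises at $S$. It is nondecreasing in $S$. Define
\[
L(S)=\max\ \prod_{j=1}^{\ell}p_{i_j}\left(\{i_1,\ldots,i_{j-1}\}\right),
\]
where the maximum is over lists of distinct agents $i_1,\ldots,i_\ell$ that include all of $S$. Then $L(\emptyset)=1$, $L$ is nonincreasing, and
\begin{equation}\label{append}
L(S\cup\{i\})\geq p_i(S)L(S).
\end{equation}
To see (\ref{append}), take an optimal list for $S$ and append $i$ if she is not already on it. Her predecessors then include $S$, so the new factor is at least $p_i(S)$.

\smallskip
\noindent{\sl Step 1: For each $z\in(0,1)$,}
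\begin{equation}\label{leave}
\max_{S:\,\pi(S)\geq z}L(S)\leq\exp\left(-\beta n\,(R(z)-o(1))\right).
\end{equation}
Take a list that attains the left side, and extend it to an ordering of $N$. Let $S_i$ be the set of $i$'s predecessors, and let $z_i=\pi(S_i)$. Every agent with $z_i<z$ is on the list. By (\ref{cost}), minus the logarithm of the left side, divided by $\beta n$, is at least
\begin{equation}\label{sum}
\frac1n\sum_{i:\,z_i<z}c\left(u(y_i,m_i(S_i))\right)-o(1).
\end{equation}

Fix an integer $K$. For $0\leq k<K$, let $I_k$ be the shortest initial segment with $\pi(I_k)\geq k/K$, and let $I_K=N$. If $i\in I_k\setminus I_{k-1}$, then $I_{k-1}\subset S_i\subset I_k$. As $m_i$ is monotone,
\[
|m_i(S_i)-z_i|\leq|m_i(I_k)-\pi(I_k)|+|m_i(I_{k-1})-\pi(I_{k-1})|+\pi(I_k\setminus I_{k-1}).
\]
The average over $i$ is therefore at most $2K\lambda+1/K+\max_iw_i/n$. Since $K$ is arbitrary, it tends to zero. By the uniform continuity of $c\circ u$, we may replace $m_i(S_i)$ by $z_i$ in (\ref{sum}).

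The empirical distributions of $(w_i,y_i,z_i)$ are tight. Every limit point is a schedule, by uniform integrability and because $\pi(\{i:z_i\leq x\})$ is within $\max_iw_i/n$ of $x$. A schedule has no atom at $Z=z$. So, along a convergent subsequence, (\ref{sum}) converges to $\E[c(u(y,Z));Z<z]\geq R(z)$. This proves (\ref{leave}).

\smallskip
\noindent{\sl Step 2: Let $\chi$ be the minimum, over initial states, of the probability that everyone is in solid at time one. Then}
\begin{equation}\label{reach}
\chi\geq\exp\left(-\beta n\,(C^{solid}+o(1))\right).
\end{equation}
Take a schedule that attains $C^{solid}$, and fix $K$. Partition $N$ into $N_1,\ldots,N_K$ so that the measure putting mass $1/n$ on the type of each member of $N_k$ converges weakly to the distribution of $(w,y)$ restricted to the event $(k-1)/K\leq Z<k/K$.\footnote{Cover all but a small part of the type space by finitely many small disjoint cells whose boundaries have probability zero. Split the agents in each cell in the proportions given by the schedule, up to rounding. Then refine the cells sufficiently slowly along the sequence.} The set $U_k=N_k\cup\cdots\cup N_K$ then satisfies $\pi(U_k)\to1-(k-1)/K$.

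With probability $(eK)^{-n}$, every agent revises exactly once during $[0,1]$, with the members of $N_k$ doing so during $((k-1)/K,k/K)$. Condition on this. If all earlier revisers chose solid, then the state when $i\in N_k$ revises is a subset of $U_k$. She then chooses solid with probability at least $f_\beta(-u(y_i,m_i(U_k)))$. Hence
\[
-\frac{\log\chi}{\beta n}\leq\frac{1+\log K}{\beta}+\frac1n\sum_k\sum_{i\in N_k}c\left(-u(y_i,m_i(U_k))\right)+o(1).
\]
As $\beta\to\infty$ and $K\lambda\to0$, the right side converges to $\E[c(-u(y,1-\lfloor KZ\rfloor/K))]$. Letting $K\to\infty$ proves (\ref{reach}).

\smallskip
\noindent{\sl Step 3: A function with negative drift.}
Fix $q'\in(0,q)$ and $\delta\in(0,q')$, and take $\delta'<\delta$ from (\ref{size}). Fix $\eta\in(0,1)$ with $\eta<R(q')$. By the assumptions on $H$, there is $h>0$ with $z-H(z)\geq4h$ on $[\delta',q']$. By uniform integrability, choose $W$ so that eventually $\frac1n\sum_i(w_i-W)_+\leq h$. Then choose $\sigma>0$ with $\sigma W\leq1$ and $\sigma W^2\leq h$. Let
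\[
v_i=\sigma\min(w_i,W)\in[0,1],\qquad F(S)=L(S)^{\eta-1}\exp\Big(\sum_{i\in S}v_i\Big).
\]
Let $\mathcal G$ be the generator of the process, and write $p_i=p_i(S)$. By (\ref{append}) and the monotonicity of $L$,
\begin{equation}\label{generator}
\frac{\mathcal GF(S)}{F(S)}\leq\sum_{i\notin S}\left(p_i^{\eta}e^{v_i}-p_i\right)+\sum_{i\in S}(1-p_i)\left(e^{-v_i}-1\right).
\end{equation}
Each term has absolute value at most $e$, so $\mathcal GF\leq enF$ everywhere. With $b=\sigma h$, I claim that eventually
\begin{equation}\label{drift}
\mathcal GF(S)\leq-bnF(S)\quad\text{whenever }|S|\geq\delta n\text{ and }\pi(S)\leq q'.
\end{equation}

Suppose not. By (\ref{size}), there is a subsequence of violating states with $\pi(S)\to z\in[\delta',q']$. Let $A=\{i:\tau(y_i)\leq z\}$. Since $H$ is continuous at $z$, we have $\Pr(\tau=z)=0$ and $\pi(A)\to H(z)$.

Fix $\zeta>0$, and consider the agents with $|\tau(y_i)-z|>2\zeta$ and $|m_i(S)-z|\leq\zeta$. By compactness, their payoff differences are bounded away from zero. These differences favor plaid exactly for the members of $A$. So $p_i-\mathbf 1_A(i)\to0$ uniformly over these agents. As $\lambda\to0$, the upper limit of the share of the other agents is at most $\Pr(|\tau-z|\leq2\zeta)$, which vanishes with $\zeta$. The right side of (\ref{generator}) thus equals
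\[
\sum_{i\in A\setminus S}(e^{v_i}-1)+\sum_{i\in S\setminus A}(e^{-v_i}-1)+o(n).
\]
Since $e^x-1\leq x+x^2$ on $[-1,1]$, this is at most
\[
\sum_{i\in A}v_i-\sum_{i\in S}v_i+n\sigma^2W^2+o(n)\ \leq\ \sigma n\left(H(z)-z+2h\right)+o(n)\ \leq\ -2bn+o(n).
\]
This contradicts the choice of the states, and proves (\ref{drift}).

\smallskip
\noindent{\sl Step 4: Parts (i) and (ii).}
Let $M_z=\exp((1-\eta)\beta n(R(z)-\eta))$ and $M=M_{q'}$. By (\ref{leave}), for each $z\in(0,1)$ it eventually holds that $\pi(S)\geq z$ implies $F(S)\geq M_z$.

Let $\bar c=1+\max c\circ u$. Listing the members of $S$ in any order shows that eventually $L(S)\geq e^{-\beta\bar c|S|}$ for all $S$. So $F(S)\leq e^{\delta n(1+\beta\bar c)}$ when $|S|<\delta n$. Set
\[
\bar F=\min(F,M),\qquad J=(e+b)\,n\,e^{\delta n(1+\beta\bar c)}.
\]
Eventually, at every state,
\begin{equation}\label{capped}
\mathcal G\bar F\leq J-bnF\,\mathbf 1_{\{F<M\}} .
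\end{equation}
Indeed, where $F\geq M$, the function $\bar F$ is at its maximum and $\mathcal G\bar F\leq0$. Where $F<M$, we have $\mathcal G\bar F\leq\mathcal GF$ and $\pi(S)<q'$. We then use (\ref{drift}) if $|S|\geq\delta n$, and use $\mathcal GF\leq enF\leq J-bnF$ otherwise.

We have $\bar F(\emptyset)=1$ and $\bar F(N)=M$. Dynkin's formula and (\ref{capped}) give $M-1\leq J\,\E[T]$. Therefore
\[
\liminf\frac{\log\E[T]}{\beta n}\geq(1-\eta)(R(q')-\eta)-\delta\bar c .
\]
Letting $\delta,\eta\to0$ and then $q'\to q$ gives the lower bound in (i). By the mirror image of (\ref{reach}), each unit of time ends in all plaid with conditional probability at least $\exp(-\beta n(C^{plaid}+o(1)))$. This gives the upper bound.

For (ii), average (\ref{capped}) under $\nu$. The left side averages to zero, and so
\begin{equation}\label{below}
\nu\left(\pi(S)\geq z,\ F<M\right)\leq\frac{J}{bnM_z}.
\end{equation}
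Next, consider the expected change in $\bar F$ over one unit of time. By (\ref{capped}), it is at most $J$ from any state. From a state with $F\geq M$ it is at most $-\chi(M-1)$, because $\bar F$ cannot rise and falls to one with probability at least $\chi$. Its average under $\nu$ is zero, and so
\begin{equation}\label{above}
\nu(F\geq M)\leq\frac{J}{\chi(M-1)}.
\end{equation}
Add (\ref{below}) and (\ref{above}), use (\ref{reach}), and remove $\delta$, $\eta$, and $q'$ as before. For every $z\in(0,1)$,
\[
\limsup\frac{\log\nu(\pi(S)\geq z)}{\beta n}\leq-\min\left\{R(z),\ R(q)-C^{solid}\right\}.
\]
When $C^{solid}<R(q)$, the right side is negative and does not depend on the sequence. Together with (\ref{size}), this proves (ii).

\smallskip
\noindent{\sl Step 5: Part (iii).}
Clearly $R(q)\leq C^{plaid}$. Take a schedule that attains $R(q)$, and let $G(x)=\E[w;\,Z\geq q,\ \tau\leq x]$. Keep $Z$ on the event $Z<q$, and elsewhere replace it by $Z'=q+G(\tau)$. Since $\tau$ is atomless, the result is again a schedule.

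As $G(x)\geq H(x)-q$, we have $Z'\geq\max\{q,H(\tau)\}\geq\tau$. So the reassigned agents switch at zero cost, and $C^{plaid}=R(q)$. Part (ii) now gives the claim for solid. In the mirror image, $H(z)$ becomes $1-H(1-z)$, which satisfies the same hypotheses with $1-q$ in place of $q$. This gives the claim for plaid.\eproof

\medskip
\noindent{\bf Proof of Theorems \ref{main} and \ref{weights}:}
Theorem \ref{main} is the case $a=1$ and $\gamma=1$, in which $\phi(a,r)=\mathbf 1_{\{w>w^*\}}$ almost surely. By symmetry, it is enough to treat $V\geq\mu$. Every $o(\varepsilon)$ below is uniform over distributions of tastes.

First consider the problem without tastes. For a schedule of the types $(w,a)$, let
\[
C_0(Z)=\E\left[a^\gamma(1-2Z)_+^\gamma\right]=\int_0^{1/2}2\gamma(1-2z)^{\gamma-1}\,\E[a^\gamma;\,Z<z]\,dz .
\]
Since $\kappa$ is atomless, $Z=r$ is a schedule. For each $z\in(0,1)$, there is a number $\kappa_z$ such that $\{r<z\}=\{\kappa<\kappa_z\}$ almost surely. The events $\{Z<z\}$ and $\{r<z\}$ have the same total popularity, and $a^\gamma=w\kappa$. So
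\[
\E[a^\gamma;Z<z]-\E[a^\gamma;r<z]=\E\left[w(\kappa-\kappa_z)\left(\mathbf 1_{\{Z<z\}}-\mathbf 1_{\{r<z\}}\right)\right].
\]
The integrand on the right is almost surely nonnegative, and positive where the two events differ. Thus $C_0$ has minimum $B=C_0(r)$, and every minimizer satisfies $\min(Z,\frac12)=\min(r,\frac12)$ almost surely.

It follows that
\[
\Gamma(Z)=\E\left|\phi(a,Z)-\phi(a,r)\right|
\]
vanishes at every minimizer. Both $C_0$ and $\Gamma$ are bounded and continuous on the compact set of schedules, since the events $Z=\frac12$ and $r=\frac12$ are null under every schedule. Define
\[
\Delta(\varepsilon)=\max_Z\left\{\Gamma(Z)-\frac{C_0(Z)-B}{\varepsilon}\right\}\geq0 .
\]
A maximizer has $C_0(Z)-B\leq\varepsilon\max\Gamma$. As $\varepsilon\to0$, every limit point of maximizers therefore minimizes $C_0$, and so $\Delta(\varepsilon)\to0$. Note that $\Delta$ does not involve tastes.

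Now add tastes. The number $\phi(a,Z)$ is a subgradient of the convex function $x_+^\gamma$ at $x=a(1-2Z)$. As $|\theta|\leq1$, every schedule of the types $(w,a,\theta)$ satisfies
\[
\E\left[(a(1-2Z)+\varepsilon\theta)_+^\gamma\right]\geq C_0(Z)+\varepsilon\E[\theta\phi(a,Z)]\geq C_0(Z)+\varepsilon V-\varepsilon\Gamma(Z).
\]
Hence
\begin{equation}\label{lowerplaid}
C^{plaid}\geq B+\varepsilon V-\varepsilon\Delta(\varepsilon).
\end{equation}
In the other direction, use the schedule $Z=r$. The function $x_+^\gamma$ is locally Lipschitz, and is almost surely differentiable at $a(1-2r)$. Dominated convergence, applied to the largest first-order remainder over $|\theta|\leq1$, gives
\begin{equation}\label{uppersolid}
C^{solid}\leq\E\left[(a(1-2r)-\varepsilon\theta)_+^\gamma\right]=B-\varepsilon V+o(\varepsilon).
\end{equation}

Finally, let $q=(1-\varepsilon)/2$. All thresholds $\tau=(1+\varepsilon\theta/a)/2$ lie in $[q,1-q]$. So $H=0$ on $[0,q)$, and Theorem \ref{general} applies. An agent with $Z\geq q$ has a cost of at most $((\bar a+1)\varepsilon)^\gamma$ of switching to plaid, and has no cost if $Z>1-q$. By (\ref{interval}),
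\begin{equation}\label{gap}
C^{plaid}-R(q)\leq((\bar a+1)\varepsilon)^\gamma\,\sup_Z\Pr(q\leq Z\leq1-q)=o(\varepsilon).
\end{equation}
Combining (\ref{lowerplaid}), (\ref{uppersolid}), and (\ref{gap}),
\[
R(q)-C^{solid}\geq2\varepsilon V-o(\varepsilon)\geq2\varepsilon\mu-o(\varepsilon).
\]
This is positive for all $\varepsilon$ below a bound that does not depend on tastes. Theorem \ref{general}(ii) completes the proof.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{tastes}:}
Popularity is atomless, and the agents with $w>w^*$ are the fraction $s^*<1/2$ with the highest tastes. Their mean taste is at least that of the upper half, and so $V>0$. Apply Theorem \ref{main} with $\mu=V$.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{duration}:}
Take $a=\bar a=1$ and $\gamma=1$ in the proof of Theorem \ref{weights}. The agent at population rank $s$ has $r=\Lambda(s)$, so the minimum of $C_0$ is the stated integral $B$. Tastes change each agent's cost by at most $\varepsilon$, so $|C^{plaid}-B|\leq\varepsilon$. The inequality in (\ref{gap}) gives $C^{plaid}-R(q)\leq2\varepsilon$. Now apply Theorem \ref{general}(i). The remaining claims hold because $\Lambda(s)>s$ on $(0,1)$, and because a mean-preserving spread weakly raises $\Lambda$ everywhere.\eproof

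\medskip
\noindent{\bf Proof of Proposition \ref{campaign}:}
With popularities $(1-\rho)w_i+\rho$, the corrected perceptions have a mixing error of at most $\lambda+1/n$. So the sequence remains admissible. The new limiting popularity is atomless and ranks agents in the same order. Its top-share function is $(1-\rho)\Lambda(s)+\rho s$. For $s\in(0,1)$, this exceeds $s$ and strictly decreases in $\rho$. The claims about $s_\rho$ and $B$ follow.\eproof

\medskip
\noindent{\bf Verification of the Example in Section \ref{example}:}
Here $\varepsilon=0.1$ and $\theta=\pm1$. The popular agents have $w=5$, and the others have $w=5/9$. No threshold is below $q=0.45$, so Theorem \ref{general} applies. Under any schedule, an interval $dz$ that is filled by agents of popularity $w$ uses a population share $dz/w$.

To install solid, switch the popular agents who like plaid, then the popular agents who like solid, and then the rest. This gives
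\[
C^{solid}\leq\frac15\int_0^{0.15}(1.1-2z)\,dz+\frac15\int_{0.15}^{0.45}(0.9-2z)\,dz+\frac95\int_{0.5}^{0.55}(1.1-2z)\,dz=0.051 .
\]
To bound $R(q)$ from below, charge every popular agent as if she liked solid. Only three percent of the population are affected, so this overstates the cost by at most $0.2\times0.03=0.006$. Then use the cheaper of the two groups at each $z$:
\[
R(q)\geq\int_0^{0.45}\min\left\{\frac{1.1-2z}{5},\ \frac{9(0.9-2z)}{5}\right\}dz-0.006=0.05825-0.006=0.05225 .
\]
Thus $C^{solid}<R(q)$, and solid is the long-run norm by Theorem \ref{general}(ii).\eproof

\end{document}
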